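# Tensor Response Regression Below the Tensor Completion Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with a partially observed tensor response, a basic question is how few entries an efficient estimator needs. For a response of order $m$ and side length $d$, existing guarantees require at least about $d^{m/2}$ entries, which is also the conjectured limit of polynomial time for noisy tensor completion. We show that regression is not subject to this limit. With Gaussian covariates, Gaussian noise of constant variance and enough subjects, a polynomial-time estimator attains the parametric rate from $d^{\alpha+\varepsilon}$ uniformly observed entries, where
$$\alpha=\min\Big\{\frac m2,\ \frac{1+\rho}{2\rho}\Big\}$$
and $\rho^2$ is a partial coefficient of determination. The result covers sparse factors and any fixed number of components with linearly independent covariate loadings, and it needs no initial value. With heavier-tailed covariates the exponent drops to one at every constant noise level. We prove that $\alpha$ is the exact threshold for parity statistics. Under the sparse learning parity with noise hypothesis, $(1+\rho)/(2\rho)$ is the best exponent that polynomial-time estimators can achieve for all orders, while bounded covariates require the exponent $m/2$.

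## 1 Introduction

Longitudinal imaging and online advertising studies record a time-varying array for each subject, together with a few covariates. Most of each array may be missing. Zhou, Sun, Zhang and Li (2020) proposed a sparse low-rank regression model for such data and asked how much missingness it tolerates. Let $N$ be the expected number of observed entries on the support of one component, pooled over subjects. For a third-order response with $s$-sparse factors, their theory requires $N\gtrsim s^{3/2}$. When signal and noise at an entry are comparable, it requires $N\gtrsim s^2\log d$. Yet there are only $O(s)$ nonzero parameters. The exponent $3/2$, or $m/2$ at order $m$, is inherited from tensor completion, where it is believed to be a computational barrier. In this article, we ask whether that barrier applies to regression.

Three lines of research are closely related. The first is tensor completion. Efficient methods use about $d^{m/2}$ entries (Jain and Oh, 2014; Montanari and Sun, 2018; Xia et al., 2021), and Barak and Moitra (2016) connected this exponent to the hardness of random parity constraints. Fewer entries suffice if the sampling pattern can be designed (Zhang, 2019; Luo et al., 2026), or if side information about the factors is supplied (Yu and Xi, 2022; Li and Ng, 2026). Our sampling is uniform, and our covariates by themselves say nothing about the factors.

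The second line uses linear algebra over $\mathbb F_2$. This completes rank-one tensors without noise (Stephan and Zhu, 2024; Gomez-Leos and López, 2024), and solves sparse parity problems with polynomially small noise (Dao and Jain, 2024; Chen et al., 2025; Bangachev, 2026). Our noise does not vanish. We borrow from soft-decision decoding the idea of solving only the most reliable equations (Dorsch, 1974; Fossorier and Lin, 1995). Belaïd et al. (2015) used a similar filter in cryptanalysis.

The third line finds efficient algorithms that outperform low-degree polynomials, through specially constructed distributions or nearly noiseless data (Holmgren and Wein, 2021; Zadik et al., 2022; Mao, 2026). We find such a separation in a linear model with Gaussian design and a constant signal-to-noise ratio.

Our results show that the sample exponent is governed by the tails of the covariates.

- **Gaussian covariates.** The exponent $\min\{m/2,(1+\rho)/(2\rho)\}$ is achievable in polynomial time (Theorem 1). It is below $m/2$ when $\rho^2>1/4$ at order three, and when $\rho^2>1/9$ at order four. At $\rho^2=1/2$ it is about $1.21$, whatever the order.
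- **Heavier tails.** For Laplace or multivariate $t$ covariates, the exponent one is achievable at every constant noise level (Corollary 1).
- **Lower bounds.** The Gaussian exponent is exact for parity statistics (Theorem 2). A reduction gives a conditional lower bound for all polynomial-time estimators (Theorem 3). It matches the Gaussian exponent as $m\to\infty$, and equals $m/2$ for bounded covariates.

Two difficulties shape the analysis. First, the reliability of an observed sign depends on unknown factor magnitudes, and the sign of a sum of components is not a parity. We use the direction of an extreme covariate to isolate one component, and then locate a subtensor on which that component is strong. Second, this must cost only an arbitrarily small fraction of the signal, because a constant-factor loss would change the exponent.

We write $[d]=\{1,\dots,d\}$, $\circ$ for the outer product, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The number of nonzero entries is $\|\cdot\|_0$, and the largest absolute entry is $\|\cdot\|_\infty$. We set $v_+=\max(v,0)$ and $\operatorname{sgn}(0)=1$. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

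Section 2 gives the model, Section 3 the estimator and Section 4 the theory. All proofs are in the Appendix.

## 2 Model

Subject $i\in[n]$ has a covariate $x_i\in\mathbb R^q$ and a response tensor of order $m\ge3$, with time counted as one of the modes. Every mode has length $d$. The model is
$$\mathcal Y_i=\mathcal B\times_{m+1}x_i+\mathcal E_i,\qquad \mathcal B=\sum_{k=1}^r u_{k,1}\circ\cdots\circ u_{k,m}\circ\gamma_k, \tag{1}$$
with $u_{k,j}\in\mathbb R^d$ and $\gamma_k\in\mathbb R^q$. At a cell $a=(a_1,\dots,a_m)\in[d]^m$, this reads
$$y_{ia}=b_a^\top x_i+\xi_{ia},\qquad b_a=\sum_kT_k(a)\gamma_k,\qquad T_k(a)=\prod_{j=1}^mu_{k,j}(a_j).$$
The entry $y_{ia}$ is observed when $\delta_{ia}=1$, where the $\delta_{ia}$ are independent Bernoulli$(p)$ variables. Covariates, errors and observation indicators are mutually independent.

Each factor has at most $s$ nonzero entries, and we put
$$N=nps^m.$$
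When $s=d$, this is the expected total number of observed entries. The factors may also have the fusion structure of Zhou et al. (2020), but we do not use it.

Let $\sigma$ be the noise level. We measure the signal by a number $\theta>0$ such that every $\gamma_k$ is at distance at least $\theta\sigma$ from the span of the other loadings. Define
$$\rho=\frac{\theta}{\sqrt{1+\theta^2}},\qquad
\beta=\begin{cases}(1-\rho)/(2\rho)&\text{for }N(0,\sigma^2)\text{ errors},\\ 1/(4\theta^2)&\text{for general sub-Gaussian errors},\end{cases}\qquad \alpha=\min\{m/2,\,1+\beta\}. \tag{2}$$
For example, take $r=1$, $\|u_{1,j}\|^2=s=d$, $\|\gamma_1\|=\theta\sigma$ and $x_i\sim N(0,I_q)$. With Gaussian errors, $\rho^2$ is then the fraction of the response variance explained by the covariates.

## 3 Estimation

We first explain where the exponent comes from. Suppose $y=\theta T(a)x+\xi$, where $x$ and $\xi$ are standard normal and the factors have entries $\pm1$. Then $\operatorname{sgn}(xy)$ is a noisy parity of $m$ unknown signs, with log-likelihood ratio $2\theta|xy|$. Gaussian elimination needs about $d$ correct equations, and so needs this ratio to exceed $\log d$. A product of correlated normal variables has an exponential tail, and a fraction $d^{-\beta+o(1)}$ of the observations qualify. This suggests that $d^{1+\beta}$ observations are enough.

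We now give the procedure for model (1). It uses $p$, $s$, $\sigma$ and the constants in Assumptions 1 and 2 below. Rescale so that $\sigma=1$, and split the subjects into folds $F_1,\dots,F_5$ of size $\lfloor n/5\rfloor$. Fix a small constant $\eta>0$ and an $\eta^{m+1}$-net $\mathcal N$ of the unit sphere in $\mathbb R^q$. The size of the net does not depend on $d$. For fold $f$, define
$$X_f(t,z)=\{i\in F_f:\|x_i-tz\|\le1\},$$
$$\Sigma_f=\sum_{i\in F_f:\,\|x_i\|\le1}x_ix_i^\top,\qquad Z^{(f)}_a=p^{-1}\Sigma_f^{-1}\sum_{i\in F_f:\,\|x_i\|\le1}\delta_{ia}y_{ia}x_i .$$
If some $\Sigma_f$ is singular, we output zero. Otherwise, given the covariates, the tensor $\mathcal Z^{(f)}=(Z_a^{(f)})_a$ is unbiased for $\mathcal B$.

> **Algorithm 1.** For each $z\in\mathcal N$, carry out Steps 1–3.
>
> 1. Select index sets $J_1,\dots,J_m$ on which the signal in direction $z$ is strong.
> 2. Compute sign vectors $g_j\in\{\pm1\}^{J_j}$, extended by zero to $[d]$.
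> 3. For each mode, contract $\mathcal Z^{(4)}$ with the other sign vectors and truncate.
> 4. Project $\mathcal Z^{(5)}$ onto the spans of all vectors found in Step 3.

**Step 1.** Put
$$G=s^{\varepsilon/2}(d/s)^{(m-1)/\theta^2},\quad t_1=\sqrt{2\log G},\quad \tau_1=\theta(1-2\eta)^mt_1,\quad h=\lceil\eta s/\mu^2\rceil.$$
Let $J_j$ consist of the $h$ indices $l\in[d]$ with the largest scores
$$S_j(l)=\sum_{i\in X_1(t_1,z)}\ \sum_{a:\,a_j=l}\delta_{ia}(|y_{ia}|-\tau_1)_+ .$$
Write $J=J_1\times\cdots\times J_m$.

**Step 2, when $1+\beta<m/2$.** Put $\varepsilon_1=\varepsilon/(1+\beta)$ and $L=(1+\varepsilon_1)\log s$. For Gaussian errors, set
$$t_2^2=\frac{L}{2\theta\sqrt{1+\theta^2}},\qquad \tau_2=\sqrt{1+\theta^2}\,t_2.$$
For general errors, set $t_2^2=L/(2\theta^2)$ and $\tau_2=\theta(1-3\eta)^mt_2$. With $X_2=X_2(t_2,z)$, define
$$\pi_*=\exp\{-(\tau_2-\theta t_2)_+^2/2\},\qquad p'=\frac{s^{1+\varepsilon_1/2}}{\pi_*|X_2|s^m}.$$
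Retain each observed pair $(i,a)\in X_2\times J$ independently with probability $\min(1,p'/p)$. For every retained pair with $|y_{ia}|\ge\tau_2$, impose
$$g_1(a_1)\cdots g_m(a_m)=\operatorname{sgn}(y_{ia}). \tag{3}$$
These equations are linear over $\mathbb F_2$. Take any solution, or arbitrary signs if there is none. Thinning before looking at the responses keeps the expected number of false equations small, while leaving enough true equations in every large part of $J$.

**Step 2, when $1+\beta\ge m/2$.** For $f=2,3$, let $A_f$ be the $h\times h^{m-1}$ mode-$j$ unfolding of $(z^\top Z_a^{(f)})_{a\in J}$. Alon and Naor (2006) give a deterministic polynomial-time algorithm that, for any real matrix $Q$, finds sign vectors $g,g'$ for which $g^\top Qg'$ is at least an absolute positive constant times its maximum over sign vectors. Apply it to $Q=A_2A_3^\top$ and set $g_j=g$.

**Step 3.** Form the $d\times q$ matrix $\widetilde V_j$ whose $l$th row is
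$$s^{-(m-1)}\sum_{a:\,a_j=l}Z_a^{(4)\top}\prod_{j'\ne j}g_{j'}(a_{j'}).$$
Obtain $\widehat V_j$ by keeping the $\min(rs,d)$ largest entries in absolute value in each column and setting the rest to zero.

**Step 4.** Let $P_j$ be the orthogonal projection onto the span of the columns of $\widehat V_j$, pooled over all $z\in\mathcal N$. Output
$$\widehat{\mathcal B}=\mathcal Z^{(5)}\times_1P_1\cdots\times_mP_m .$$

Steps 3 and 4 follow power iteration for tensor completion (Xia et al., 2021), with the truncation of Yuan and Zhang (2013). That one weakly correlated vector per mode is enough was observed by Yu and Xi (2022). Pooling spares us from deciding which directions $z$ succeeded, because a failed direction adds only $q$ dimensions in each mode.

## 4 Theory

The quantities $m,r,q,\mu,\theta,c_0,c_1,\varepsilon$ are fixed as $d\to\infty$.

**Assumption 1.**

(i) The $x_i$ are i.i.d., and $P(x_i\in A)\ge c_0P\{N(0,I_q)\in A\}$ for all Borel sets $A$, where $c_0>0$.

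(ii) Each factor satisfies $\|u_{k,j}\|_0\le s$, $\|u_{k,j}\|^2=s$ and $\|u_{k,j}\|_\infty\le\mu$.

(iii) Each loading satisfies $\|\gamma_k\|\le c_1\sigma$ and $\operatorname{dist}(\gamma_k,\operatorname{span}\{\gamma_{k'}:k'\ne k\})\ge\theta\sigma$.

(iv) The errors are independent, and $Ee^{v\xi_{ia}}\le e^{v^2\sigma^2/2}$ for all real $v$.

Condition (i) is the essential departure from Zhou et al. (2020), whose covariates are bounded. Theorem 3 indicates that some such departure is necessary. Condition (ii) is their $\mu$-mass condition, rescaled. The factors are otherwise arbitrary, and no incoherence between components is needed. Condition (iii) fixes the signal-to-noise ratio of an entry at a constant, and it implies $r\le q$.

### 4.1 Theory for the estimator

**Assumption 2.** For some $\varepsilon\in(0,1)$, we have $d^\varepsilon\le s\le d$ and
$$\min\{n,\ N/s\}\ \ge\ s^{\varepsilon}\max\big\{s^{\alpha-1},\ (d/s)^{(m-1)/\theta^2}\big\}.$$

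The second term in the maximum pays for locating the support, and we do not claim it is optimal. It is inactive when $s\ge d^{1-c}$ for a small constant $c>0$. The assumption then reads $N\ge s^{\alpha+\varepsilon}$ and $n\ge s^{\alpha-1+\varepsilon}$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and $\eta$ is a sufficiently small constant. Algorithm 1 runs in time polynomial in $n$ and $d$. Uniformly over the models satisfying the assumptions,*
$$\|\widehat{\mathcal B}-\mathcal B\|_F^2=O_p\Big\{\frac{\sigma^2s\log(ed/s)}{np}\Big\},\qquad
\frac{\|\widehat{\mathcal B}-\mathcal B\|_F^2}{\|\mathcal B\|_F^2}=O_p\Big\{\frac{s\log(ed/s)}{N}\Big\}.$$

This is the statistical error of Zhou et al. (2020), with $\log(ed/s)$ in place of $\log d$. For $s=d$ it is the parametric rate. Passing below the barrier therefore costs nothing in the order of the error. Their guarantee for $r>1$ also assumes a good initial value, whereas Theorem 1 needs none.

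**Corollary 1.** *Suppose Assumption 1(ii)–(iv) holds. Let the $x_i$ be i.i.d. with a density $f$ that is bounded away from zero on bounded sets and satisfies $\liminf_{\|x\|\to\infty}\|x\|^{-2}\log f(x)\ge0$. If $s\ge d^\varepsilon$, $n\ge s^\varepsilon$ and $N\ge s^{1+\varepsilon}$, then a polynomial-time estimator attains the rates of Theorem 1.*

The exponent one cannot be improved: if $N=o(s)$, most of the $s$ slices through the support of a component contain no observation on that support. For these covariates there is thus no polynomial gap between statistical and computational sample sizes, even with polynomially sparse factors.

### 4.2 Lower bounds

We use the following *sign model*. Take $r=q=1$, $\sigma=1$, $s=d$, $\gamma_1=\theta$ and Gaussian errors. Draw the factors uniformly from $\{\pm1\}^d$, and write $T=T_1$. The bounds carry over to $d^\varepsilon\le s<d$, with $s$ in place of $d$, by filling the remaining cells with pure noise.

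**Assumption 3.** For a given $\lambda>0$, the quantity
$$\Gamma=\frac1n\sum_{i=1}^n\exp\{2\lambda(1+\lambda)\theta^2x_i^2\}$$
satisfies $\Gamma\le d^c$ w.h.p., for every fixed $c>0$.

For standard normal covariates, $E\Gamma$ is finite exactly when $4\lambda(1+\lambda)\theta^2<1$, that is, when $\lambda<\beta$. By Markov's inequality, Assumption 3 holds for all such $\lambda$. It holds for every $\lambda$ if the covariates are bounded. The same is true for normal covariates with $n=d^{o(1)}$, since then $\max_ix_i^2=o_p(\log d)$.

Let $\mathcal G$ be the $\sigma$-field generated by the covariates, the observation indicators and the observed magnitudes $|y_{ia}|$. Only the signs of the responses are left out. For a set $S$ of observed pairs, define the *parity statistic*
$$\chi_S=\prod_{(i,a)\in S}\operatorname{sgn}(x_i)\operatorname{sgn}(y_{ia}).$$
The set $S$ may be chosen from $\mathcal G$ with unlimited computation. These are the linear tests used to assess noisy parity assumptions (Couteau et al., 2021), here given access to the reliability of every sign.

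**Theorem 2.** *In the sign model, fix a cell $a$ and $\varepsilon>0$. There is a constant $c>0$ such that each of the following holds w.h.p.*

*(a) Under Assumption 3, if $N\le d^{\min(m/2,\,1+\lambda)-\varepsilon}$, then for all nonempty $S$,*
$$|E(\chi_S\mid\mathcal G)|\le e^{-d^c},\qquad |E\{T(a)\chi_S\mid\mathcal G\}|\le e^{-d^c}.$$
*In particular, for standard normal covariates these bounds hold when $N\le d^{\alpha-\varepsilon}$.*

*(b) For any covariates and any $\theta$, if $N\le d^{m/2-\varepsilon}$, then both conditional expectations are zero for all $S$ with $1\le|S|\le d^{\varepsilon/m}$.*

*(c) For standard normal covariates, if $\min\{n,N/d\}\ge d^{\alpha-1+\varepsilon}$, then some nonempty $S$ has $E(\chi_S\mid\mathcal G)\ge c$.*

Parts (a) and (c) identify $\alpha$ as the exact threshold for parity statistics. Any statistic can be expanded as $\sum_Sf_S\chi_S$ with $\mathcal G$-measurable coefficients. By (a), below the threshold it is asymptotically uncorrelated with $T(a)$, given $\mathcal G$, whenever $\sum_S|f_S|\le e^{d^c/2}$. This covers low-degree polynomials with moderate coefficients. It also covers Gaussian elimination on independent equations selected using $\mathcal G$, since each resulting prediction is a single parity.

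Part (b) shows that low-degree polynomials fail all the way up to $d^{m/2}$. When $\rho>1/(m-1)$, Theorem 1 succeeds with polynomially fewer observations.

To treat all efficient estimators, we use the sparse learning parity with noise (LPN) hypothesis, in the range where it resists linear tests. See Applebaum et al. (2010), Dao and Jain (2024) and Bangachev (2026) for background and the known attacks.

**Assumption 4 (sparse LPN).** Fix $\zeta\in(0,1)$ and $0<\kappa<1+(m/2-1)(1-\zeta)$. Draw a uniform secret in $\{\pm1\}^D$ and $\lceil D^\kappa\rceil$ independent uniform $m$-subsets of $[D]$. Label each subset by the product of its secret signs, flipped independently with probability $D^{-\zeta}$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing these labels from independent uniform labels.

**Theorem 3.** *In the sign model, suppose Assumptions 3 and 4 hold, $n\le d^{O(1)}$, and the covariates and observation indicators can be sampled in polynomial time. If*
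$$N\le d^{\bar\alpha-\varepsilon},\qquad \bar\alpha=\frac{m(1+\lambda)}{m+2\lambda},$$
*then every polynomial-time estimator satisfies $\|\widehat{\mathcal B}-\mathcal B\|_F>\|\mathcal B\|_F/2$ w.h.p.*

For Gaussian covariates, let $\lambda\uparrow\beta$. Under Assumption 4, the best polynomial-time exponent then lies between
$$\frac{m(1+\rho)}{2+2(m-1)\rho}\qquad\text{and}\qquad\min\Big\{\frac m2,\frac{1+\rho}{2\rho}\Big\}.$$
Both tend to $(1+\rho)/(2\rho)$ as $m\to\infty$, so this is the smallest exponent valid for all orders. At a fixed order the reduction leaves a gap, and we have proved exactness only for parity statistics.

For bounded covariates, letting $\lambda\to\infty$ gives the full barrier $m/2$. The same holds for Gaussian covariates with $n=d^{o(1)}$. Computational difficulty therefore does not depend on $n$ and $p$ only through $np$. The same number of entries can suffice when spread over many subjects and fail when taken from few.

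## Appendix

### A. Proofs of Theorem 1 and Corollary 1

#### A.1 Preliminaries

Take $\sigma=1$. The constants $c,C$ and those in $O(\cdot)$ depend on the fixed parameters but not on $\eta$. Constants in $O_p(\cdot)$ may depend on $\eta$. We choose $\eta$ small and then let $d\to\infty$. Note that $\log d=O(\log s)$, that $t_1^2$ and $t_2^2$ are of order $\log s$, and that $\|b_a\|\le C$.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If independent variables $U_e$ satisfy $\sum_eE|U_e|^\ell\le\ell!\,vb^{\ell-2}/2$ for all integers $\ell\ge2$, then
$$P\Big\{\Big|\sum_e(U_e-EU_e)\Big|>\sqrt{2vt}+bt\Big\}\le2e^{-t}. \tag{4}$$

By Assumption 1(i) and the law of large numbers, $\Sigma_f\succeq cnI_q$ w.h.p. Also $P(\|x_i-tz\|\le1)\ge ce^{-(t+1)^2/2}$. Hence, if $t^2=O(\log s)$ and $ne^{-t^2/2}\ge s^c$, a Chernoff bound gives w.h.p.
$$|X_f(t,z)|\ge ne^{-t^2/2}s^{-\eta}. \tag{5}$$
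We condition on covariates for which these bounds hold.

Fix a component $k$. Let $z_k$ be the normalized component of $\gamma_k$ orthogonal to the other loadings. Then $b_a^\top z_k=\theta_kT_k(a)$ for some $\theta_k\in[\theta,c_1]$. Fix $z\in\mathcal N$ with $\|z-z_k\|\le\eta^{m+1}$. For $t\in\{t_1,t_2\}$, $i\in X_f(t,z)$ and large $d$,
$$b_a^\top z=\theta_kT_k(a)+O(\eta^{m+1}),\qquad t^{-1}b_a^\top x_i=\theta_kT_k(a)+O(\eta^{m+1}). \tag{6}$$
Lemmas 2 and 3 concern this $z$. Write $\omega=1/(np)=s^m/N$.

**Lemma 1.** *For a unit vector $v$ and weights $W=(W_a)$ independent of fold $f$, with probability at least $1-2e^{-t}$,*
$$\Big|\sum_aW_av^\top(Z^{(f)}_a-b_a)\Big|\le C\big(\|W\|_F\sqrt{\omega t}+\|W\|_\infty\,\omega t\big).$$

*Proof.* The uncentered summands $U_{ia}=W_ap^{-1}(v^\top\Sigma_f^{-1}x_i)\delta_{ia}y_{ia}$ are independent. Since $\|x_i\|\le1$, we have $|v^\top\Sigma_f^{-1}x_i|\le C/n$ and $E|y_{ia}|^\ell\le C^\ell\ell!$. Therefore
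$$\sum_{i,a}E|U_{ia}|^\ell\le C^\ell\ell!\,\omega^{\ell-1}\|W\|_F^2\|W\|_\infty^{\ell-2},$$
and (4) applies. ∎

#### A.2 The strong subtensor

**Lemma 2.** *W.h.p., $|u_{k,j}(l)|\ge1-2\eta$ for all $j$ and all $l\in J_j$.*

*Proof.* Call $l$ heavy in mode $j$ if $|u_{k,j}(l)|\ge1-\eta$. If there are $h'$ heavy indices, then $s\le(1-\eta)^2s+\mu^2h'$. Thus $h'\ge\eta s/\mu^2$, and so $h'\ge h$.

Put $\Lambda=p|X_1(t_1,z)|s^{m-1}$. Assumption 2 gives $n/G\ge s^{\varepsilon/2}$, so (5) applies. It gives $\Lambda\ge(N/s)G^{-1}s^{-\eta}\ge s^{\varepsilon/2-\eta}$. Let $\psi_{ia}=t_1^{-1}(|y_{ia}|-\tau_1)_+$.

A slice $\{a:a_j=l\}$ has at most $rs^{m-1}$ cells in the support of some component. At these cells $E\psi_{ia}^\ell\le C^\ell\ell!$. By (6) and the Lipschitz property of the positive part,
$$E\psi_{ia}=\{\theta_k|T_k(a)|-\theta(1-2\eta)^m\}_++O(\eta^{m+1}).$$
At every other cell the response is pure noise. Since $P(|\xi_{ia}|>\tau_1+v)\le2e^{-\tau_1^2/2}e^{-v^2/2}$ for $v\ge 0$, we have $E\psi_{ia}^\ell\le C^\ell\ell!\,e^{-\tau_1^2/2}$ for $\ell\ge1$. Moreover,
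$$d^{m-1}e^{-\tau_1^2/2}=d^{m-1}G^{-\theta^2}s^{O(\eta)}=s^{m-1-\varepsilon\theta^2/2+O(\eta)}=o(s^{m-1}).$$

Apply (4) with $v=C\Lambda$, $b=C$ and $t=2\log d$, and take a union bound over the $md$ slices. W.h.p., uniformly in $j$ and $l$,
$$\frac{S_j(l)}{t_1\Lambda}=\Psi_j(|u_{k,j}(l)|)+O(\eta^{m+1}),$$
where
$$\Psi_j(v)=s^{-(m-1)}\sum_{(a_{j'})_{j'\ne j}}\Big\{\theta_kv\prod_{j'\ne j}|u_{k,j'}(a_{j'})|-\theta(1-2\eta)^m\Big\}_+ .$$
Every summand is nondecreasing in $v$. At least $h^{m-1}$ summands have all indices heavy, and for these the expression in braces is nonnegative at $v=1-2\eta$. Hence
$$\Psi_j(1-\eta)-\Psi_j(1-2\eta)\ge(h/s)^{m-1}\theta\eta(1-\eta)^{m-1}\ge c\eta^m.$$
For small $\eta$, every heavy index therefore outranks every index with $|u_{k,j}(l)|<1-2\eta$. There are at least $h$ heavy indices, which proves the claim. ∎

#### A.3 The sign vectors

**Lemma 3.** *W.h.p., $|\langle g_j,u_{k,j}\rangle|\ge ch$ for all $j$.*

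*Proof.* Condition on fold 1 and on the conclusion of Lemma 2.

**Case $1+\beta<m/2$.** For both choices of parameters,
$$e^{-t_2^2/2}\pi_*=e^{-\beta L}. \tag{7}$$
For general errors, this holds because $\pi_*=1$ and $t_2^2/2=L/(4\theta^2)$. For Gaussian errors,
$$\frac{t_2^2+(\tau_2-\theta t_2)^2}{2}=t_2^2\big(1+\theta^2-\theta\sqrt{1+\theta^2}\big)=\Big(\frac1{2\rho}-\frac12\Big)L.$$
Since $\varepsilon-\beta\varepsilon_1=\varepsilon_1$, Assumption 2 gives $ne^{-t_2^2/2}\ge ne^{-\beta L}\ge s^{\varepsilon_1}$. By (5) and (7),
$$p\pi_*|X_2|s^m\ge Ne^{-\beta L}s^{-\eta}\ge s^{1+\varepsilon_1-\eta}.$$
Thus $p'\le p$, and each pair in $X_2\times J$ is observed and retained independently with probability $p'$.

For such a pair, (6) and Lemma 2 give
$$\operatorname{sgn}\{T_k(a)\}\,b_a^\top x_i\ge\nu:=t_2\{\theta(1-2\eta)^m-C\eta^{m+1}\}.$$
A retained pair yields a false equation with probability at most
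$$e^{-(\tau_2+\nu)^2/2}\le\pi_*e^{-L}s^{O(\eta)}.$$
For Gaussian errors, this uses $(\tau_2+\theta t_2)^2/2-(\tau_2-\theta t_2)^2/2=2\theta t_2\tau_2=L$. For general errors, it uses $(2\theta t_2)^2/2=L$. The expected number of false equations is therefore at most
$$p'|X_2|s^m\pi_*e^{-L}s^{O(\eta)}=s^{-\varepsilon_1/2+O(\eta)}\to0.$$
So w.h.p. the true signs solve (3).

A retained pair yields a true equation with probability at least $\pi_*s^{-O(\eta)}$. For Gaussian errors, this is the normal tail lower bound at $\tau_2-\nu$. For general errors, $\nu-\tau_2\ge c\eta t_2\to\infty$, so the probability is at least $1/2$.

Consider a fixed assignment whose product differs from $\operatorname{sgn}T_k$ on at least $\eta h^m$ cells of $J$. It can solve (3) only if none of these cells yields a true equation. This has probability at most
$$\exp\{-\eta h^m|X_2|p'\pi_*s^{-O(\eta)}\}\le\exp(-s^{1+\varepsilon_1/4}).$$
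There are at most $2^{ms}$ assignments, so w.h.p. every solution satisfies
$$\prod_{j=1}^mh^{-1}\langle g_j,\operatorname{sgn}u_{k,j}\rangle\ge1-2\eta.$$
Each factor has absolute value at most one, and hence at least $1-2\eta$. Up to a global sign, $g_j$ thus agrees with $\operatorname{sgn}u_{k,j}$ on all but $\eta h$ indices of $J_j$. Consequently,
$$|\langle g_j,u_{k,j}\rangle|\ge h\{(1-\eta)(1-2\eta)-\eta\mu\}\ge h/2.$$

**Case $1+\beta\ge m/2$.** Here $N\ge s^{m/2+\varepsilon}$. Let $A=EA_2=EA_3$. For sign vectors $g,g'$,
$$g^\top(A_2A_3^\top-AA^\top)g'=g^\top(A_2-A)A_3^\top g'+g^\top A(A_3-A)^\top g'. \tag{8}$$

Let $R_b$ be the $\ell_1$ norm of column $b$ of $A_3$. It is at most $C\omega$ times a sum of at most $ns$ independent variables $\delta_{ia}|y_{ia}|$ with $\|x_i\|\le1$. Hence $ER_b^2\le C(s^2+s\omega)$. By (4) and Markov's inequality, w.h.p.
$$\max_bR_b\le C(s+\omega\log d),\qquad \sum_bR_b^2\le s^{m-1}(s^2+s\omega)\log d.$$
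Given fold 3, the first term of (8) is a sum as in Lemma 1, with weights $W_{lb}=g_l(A_3^\top g')_b$. These satisfy
$$\|W\|_\infty\le C(s+\omega\log d),\qquad\|W\|_F^2\le Cs^m(s^2+s\omega)\log d.$$
The second term has deterministic weights $g'_l(A^\top g)_b$, which satisfy the same bounds. Apply Lemma 1 to each term with $t=3s$, and take a union bound over the $4^h$ pairs $(g,g')$. W.h.p., the absolute value of (8) is uniformly at most
$$Cs^{m+1}\Big[\Big\{\Big(\frac sN+\frac{s^m}{N^2}\Big)\log d\Big\}^{1/2}+\frac sN+\frac{s^m\log d}{N^2}\Big]=o(h^{m+1}).$$

Let $u$ be the restriction of $u_{k,j}$ to $J_j$, and let $v$ be the Kronecker product of the other restricted factors. Their entries have absolute values in $[c,C]$. By (6), uniformly over sign vectors,
$$g^\top A_2A_3^\top g'=\theta_k^2\|v\|^2\langle g,u\rangle\langle g',u\rangle+O(\eta^{m+1}h^{m+1}).$$
Taking $g=g'=\operatorname{sgn}u$ shows that the maximum is at least $ch^{m+1}$. The Alon–Naor output attains a constant fraction of it. Since $\|v\|^2\le Ch^{m-1}$ and $|\langle g',u\rangle|\le\mu h$, we obtain $|\langle g,u\rangle|\ge ch$ for small $\eta$. ∎

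#### A.4 Proof of Theorem 1

Condition on folds 1–3 and on the conclusion of Lemma 3 for all $r$ components. For the net point attached to component $k$,
$$V_j:=E\widetilde V_j=\sum_{k'}u_{k',j}\gamma_{k'}^\top\prod_{j'\ne j}\frac{\langle g_{j'},u_{k',j'}\rangle}{s}.$$
Each column of $V_j$ has at most $rs$ nonzero entries. Moreover, $V_jz_k$ is a multiple of $u_{k,j}$, with coefficient at least $c\eta^{m-1}$ in absolute value. Since $\widehat V_jz_k$ lies in the range of $P_j$,
$$\|(I-P_j)u_{k,j}\|\le C\eta^{-(m-1)}\|\widehat V_j-V_j\|_F. \tag{9}$$

Let $v$, $v+\Delta$ and $\widehat v$ be corresponding columns of $V_j$, $\widetilde V_j$ and $\widehat V_j$. Truncation gives a best $rs$-sparse approximation, so $\|\widehat v-v\|^2\le2\langle\Delta,\widehat v-v\rangle$. For any $K>0$, it follows that
$$\|\widehat v-v\|^2\le4\max_{|I|\le2rs}\|\Delta_I\|^2\le8rsK+4\sum_l(\Delta_l^2-K)_+ . \tag{10}$$

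Put $M=N/s$ and $t_0=\log(ed/s)$, so that $1\le t_0\le M$ for large $d$. The weights defining $\Delta_l$ satisfy $\|W\|_F^2\le s^{-(m-1)}$ and $\|W\|_\infty\le s^{-(m-1)}$. Lemma 1 gives
$$P\{\Delta_l^2>C(t_0+t+t^2)/M\}\le2e^{-t_0-t}\qquad(t\ge0).$$
With $K=Ct_0/M$, integration gives $E(\Delta_l^2-K)_+\le Ce^{-t_0}/M\le Cs/(dM)$. By (9) and (10),
$$\|(I-P_j)u_{k,j}\|^2=O_p(st_0/M).$$

Let $\mathcal P=P_1\otimes\cdots\otimes P_m$ act on the response modes. Then
$$\|(I-\mathcal P)T_k\|_F^2=s^m-\prod_j\|P_ju_{k,j}\|^2\le s^{m-1}\sum_j\|(I-P_j)u_{k,j}\|^2.$$
Summing over components yields $\|(I-\mathcal P)\mathcal B\|_F^2=O_p(s^mt_0/M)=O_p(\omega st_0)$.

The projection $\mathcal P$ has rank at most $(q|\mathcal N|)^m$ and is independent of fold 5. The vectors $Z_a^{(5)}-b_a$ are independent and centered, with second moments at most $C\omega$. Hence $\|\mathcal P(\mathcal Z^{(5)}-\mathcal B)\|_F^2=O_p(\omega)$. This proves the first bound. The second follows from
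$$\|\mathcal B\|_F^2\ge\sum_a(b_a^\top z_k)^2\ge\theta^2s^m.$$

Finally, the net has constant size. Each step consists of sums, sorting, linear algebra or the Alon–Naor algorithm, so the running time is polynomial. ∎

#### A.5 Proof of Corollary 1

For any fixed $K\ge1$, the density $K^qf(Kx)$ of $x_i/K$ is bounded below by a positive multiple of the standard normal density. Replacing $x_i$ by $x_i/K$ replaces $\mathcal B$ by $K\mathcal B$ and $\theta$ by $K\theta$. Choose $K$ so that
$$\frac1{4K^2\theta^2}\le\frac\varepsilon2,\qquad\frac{m-1}{K^2\theta^2}\le\frac{\varepsilon^2}2.$$
The rescaled model satisfies Assumption 1, and it satisfies Assumption 2 with $\varepsilon/2$. Apply Theorem 1 and divide the estimate by $K$. ∎

### B. Proof of Theorem 2

For $e=(i,a)$, write $y_e=T(a)y_e^0$. By symmetry of the errors, given the covariates the $y_e^0$ are independent $N(\theta x_i,1)$ variables, independent of the factors. Define
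$$L_e=2\theta|x_iy_e^0|,\qquad w_e=e^{-L_e}.$$
Given $\mathcal G$, the factors are still uniform. The signs $\operatorname{sgn}(x_i)\operatorname{sgn}(y_e^0)$ of the observed pairs are independent, and equal $-1$ with probability
$$\pi_e=\frac{w_e}{1+w_e}\in[w_e/2,\ 1/2]. \tag{11}$$
Given $x_i$, the variable $2\theta x_iy_e^0$ is $N(2\theta^2x_i^2,4\theta^2x_i^2)$. Therefore
$$E(w_e^{-\lambda}\mid x_i)\le2\exp\{2\lambda(1+\lambda)\theta^2x_i^2\}. \tag{12}$$

Call a list of cells *even* if every index in every mode occurs an even number of times. Averaging over the factors gives
$$E(\chi_S\mid\mathcal G)=\mathbf 1\{\text{the cells of }S\text{ are even}\}\prod_{e\in S}(1-2\pi_e). \tag{13}$$
The same formula holds for $E\{T(a)\chi_S\mid\mathcal G\}$, with $a$ appended to the list. By (11), the product is at most $\exp(-\sum_{e\in S}w_e)$. Call $S$ *relevant* if its list is even with or without $a$. We use a weighted version of the usual first-moment count of even covers (see Feige et al., 2006).

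An even sequence in $[d]^\ell$ admits a pairing of its positions with equal values in each pair. There are thus at most $\min\{d^\ell,(\ell d)^{\ell/2}\}$ such sequences. By symmetry, the lists of $\ell$ cells that become even with $a$ number $d^{-m}$ times the even lists of $\ell+1$ cells. Only one of the two kinds of list occurs for each parity of $\ell$. So the number of relevant lists of length $\ell$ is at most
$$d^{m\ell}\min(1,2\ell/d)^{m\ell/2}. \tag{14}$$

**(a)** Put $H=d^{\varepsilon/(2\lambda)}$ and $\alpha'=\min(m/2,1+\lambda)$. If $|S|=\ell$ and $\sum_{e\in S}w_e\le H$, the arithmetic–geometric mean inequality gives
$$\prod_{e\in S}w_e^{-\lambda}\ge(\ell/H)^{\lambda\ell}.$$
Apply Markov's inequality with (12), and sum over subjects and over the lists in (14). Given the covariates, the expected number of relevant observed sets of size $\ell$ with $\sum_{e\in S} w_e\le H$ is at most
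$$\frac{(2\Gamma np)^\ell}{\ell!}\Big(\frac H\ell\Big)^{\lambda\ell}d^{m\ell}\min(1,2\ell/d)^{m\ell/2}
\le\Big\{2e\,\Gamma NH^\lambda\,\ell^{-1-\lambda}\min(1,2\ell/d)^{m/2}\Big\}^\ell.$$
For every $\ell\ge1$,
$$\ell^{-1-\lambda}\min(1,2\ell/d)^{m/2}\le\ell^{-\alpha'}(2\ell/d)^{\alpha'}=(2/d)^{\alpha'}.$$
On the event $\Gamma\le d^{\varepsilon/4}$, the expression in braces is thus $O(d^{-\varepsilon/4})$, and the sum over $\ell\ge1$ tends to zero. W.h.p. every relevant set has $\sum_{e\in S} w_e>H$, and (13) proves the bounds. For normal covariates, apply this with $\varepsilon/2$ and a positive $\lambda\in(\beta-\varepsilon/2,\beta)$.

**(b)** By (14), the expected number of relevant observed sets of size $\ell\le d^{\varepsilon/m}$ is at most
$$\{eN\ell^{-1}(2\ell/d)^{m/2}\}^\ell\le(Cd^{-\varepsilon/2})^\ell.$$
W.h.p. there are none, and (13) applies.

**(c)** Suppose first that $1+\beta<m/2$. Take the Gaussian parameters of Step 2 with $s=d$, and consider observed pairs with $|x_i|\ge t_2$ and $|y_{ia}|\ge\tau_2$. Each has $L_e\ge L=(1+\varepsilon_1)\log d$. W.h.p. at least $ne^{-t_2^2/2}d^{-o(1)}$ subjects have $|x_i|\ge t_2$. By (7), the number of such pairs is then a sum of independent indicators with mean at least $d^{1+\varepsilon_1-o(1)}$. So it exceeds $md$ w.h.p.

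Any $md+1$ of these pairs have linearly dependent incidence vectors in $\mathbb F_2^{md}$, and hence contain a nonempty even set. For that set, (13) is at least $1-2(md+1)e^{-L}\to1$.

Now suppose that $1+\beta\ge m/2$. W.h.p. at least $cn$ subjects have $|x_i|\ge1$. A given cell is observed with $|y_{ia}|\ge1$ for two of them with probability at least $c\min\{1,(np)^2\}$, independently across cells. Since $d^m(np)^2=N^2/d^m\to\infty$, such a cell exists w.h.p. Its two observations form an even set, for which (13) is at least $\tanh^2\theta$. ∎

### C. Proof of Theorem 3

We may assume $\varepsilon<1$. Put $\zeta=m/(m+2\lambda)$. Direct calculation gives
$$\bar\alpha=\zeta(1+\lambda)=1+(m/2-1)(1-\zeta)<m/2.$$
Suppose an estimator achieves $\|\widehat{\mathcal B}-\mathcal B\|_F\le\|\mathcal B\|_F/2$ with probability at least $c>0$ for infinitely many $d$. We build a distinguisher for Assumption 4 with
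$$D=md,\qquad\kappa=\bar\alpha-\varepsilon/2,\qquad\text{noise rate }\pi_0=D^{-\zeta}.$$
The estimator reads real inputs to polynomial precision, so the continuous variables below need only be sampled to that precision.

**The simulation.** Divide $[D]$ into $m$ blocks of size $d$, and keep the equations with one variable in each block. W.h.p. a constant fraction remain. They are indexed by independent uniform cells. In the planted case, their labels are $T(a)$ flipped with probability $\pi_0$, where the blocks of the secret are the factors. Reserve $\lceil\log d\rceil$ equations for validation.

Generate the covariates and independent counts $K_i\sim\operatorname{Bin}(d^m,p)$. Give subject $i$ the next $K_i$ equations. W.h.p. there are enough, because $E\sum_iK_i=N=o(D^\kappa)$. The probability that some subject receives the same cell twice is at most $N^2/d^m=o(1)$. If either failure occurs, declare "uniform". Up to an event of probability $o(1)$, the cells can be coupled to the observation pattern of the model.

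For each assigned equation $e$ of subject $i$, draw $y_e^0\sim N(\theta x_i,1)$ and compute $\pi_e$ from (11). If $\pi_e>\pi_0$, flip the label once more with probability $(\pi_e-\pi_0)/(1-2\pi_0)$. Set $y_e$ equal to the resulting label times $\operatorname{sgn}(x_i)|y_e^0|$.

**Accuracy of the simulation.** In the planted case, the simulated signs have independent flip probabilities $\max(\pi_e,\pi_0)$, while those of the sign model are $\pi_e$. Given the magnitudes, the two can be coupled to differ at $e$ with probability at most $\pi_0\mathbf 1\{\pi_e<\pi_0\}$. By (11) and (12),
$$P(\pi_e<\pi_0\mid x_i)\le P(w_e<2\pi_0\mid x_i)\le2(2\pi_0)^\lambda\exp\{2\lambda(1+\lambda)\theta^2x_i^2\}.$$
Given the covariates, the expected number of differences is therefore at most
$$2^{1+\lambda}\,\Gamma N\pi_0^{1+\lambda}=O(\Gamma d^{-\varepsilon}).$$
By Assumption 3, the joint law of the factors and the simulated data is within total variation distance $o(1)$ of the sign model.

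**The test.** Run the estimator on the simulated data. Declare "planted" if $\operatorname{sgn}\widehat{\mathcal B}_a$ matches at least $5/8$ of the reserved labels.

A wrong sign contributes at least $\theta^2$ to the squared error, and $\|\mathcal B\|_F^2=\theta^2d^m$. So a successful estimate has the correct sign on at least $3/4$ of the cells. By Hoeffding's inequality, the test accepts planted instances with probability at least $c-o(1)$. For uniform labels, the reserved labels are independent of the estimate, and the test accepts with probability $o(1)$. This contradicts Assumption 4. ∎

## References

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*.

Applebaum, B., Barak, B. and Wigderson, A. (2010). Public-key cryptography from different assumptions. *STOC*.

Bangachev, K. (2026). A short note on algorithms for the noisy $k$-XOR problem. arXiv:2610.27147.

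Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.

Belaïd, S., Coron, J.-S., Fouque, P.-A., Gérard, B., Kammerer, J.-G. and Prouff, E. (2015). Improved side-channel analysis of finite-field multiplication. *CHES*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, X., Shu, W. and Zhou, Z. (2025). Algorithms for sparse LPN and LSPN against low-noise. *COLT*.

Couteau, G., Rindal, P. and Raghuraman, S. (2021). Silver: Silent VOLE and oblivious transfer from hardness of decoding structured LDPC codes. *CRYPTO*.

Dao, Q. and Jain, A. (2024). Lossy cryptography from code-based assumptions. *CRYPTO*.

Dorsch, B. (1974). A decoding algorithm for binary block codes and $J$-ary output channels. *IEEE Transactions on Information Theory*.

Feige, U., Kim, J. H. and Ofek, E. (2006). Witnesses for non-satisfiability of dense random 3CNF formulas. *FOCS*.

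Fossorier, M. and Lin, S. (1995). Soft-decision decoding of linear block codes based on ordered statistics. *IEEE Transactions on Information Theory*.

Gomez-Leos, A. and López, O. (2024). Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431.

Holmgren, J. and Wein, A. S. (2021). Counterexamples to the low-degree conjecture. *ITCS*.

Jain, P. and Oh, S. (2014). Provable tensor factorization with missing data. *NeurIPS*.

Li, J. and Ng, M. K. (2026). Tensor completion using subspace information. arXiv:2609.24501.

Luo, H., Ma, A., Stephan, L. and Zhu, Y. (2026). Wedge sampling: Efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.

Mao, S. (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.

Montanari, A. and Sun, N. (2018). Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics*.

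Stephan, L. and Zhu, Y. (2024). A non-backtracking method for long matrix and tensor completion. *COLT*.

Xia, D., Yuan, M. and Zhang, C.-H. (2021). Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Annals of Statistics*.

Yu, C. L. and Xi, X. (2022). Tensor completion with nearly linear samples given weak side information. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*.

Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. *Journal of Machine Learning Research*.

Zadik, I., Song, M. J., Wein, A. S. and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. *COLT*.

Zhang, A. (2019). Cross: Efficient low-rank tensor completion. *Annals of Statistics*.

Zhou, J., Sun, W. W., Zhang, J. and Li, L. (2020). Partially observed dynamic tensor response regression. arXiv:2002.09735.
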